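# Clamping a Few Variables Makes Tree-Reweighted Learning Consistent at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that replace the log-partition function by a variational bound see the data only through pairwise marginals, and they carry a bias that more data does not remove. We show that on sparse Erdős–Rényi graphs this bias can be made arbitrarily small at *every temperature*. It suffices to clamp a bounded number of random variables in the tree-reweighted bound. The resulting $\ell_1$-regularized estimator is a polynomial-time convex program, is not told the graph, and needs $O(\log p)$ samples. It recovers the potentials on almost all edges, and also the decomposition of the model into pure states. This holds for every law of i.i.d. Ising couplings and fields, spin glasses included. It also holds for arbitrary interactions over any finite alphabet when the law of the node potentials has full support. The proof rests on a structural fact: in these models, pairwise marginals known to fixed precision determine the typical marginals of every fixed order.

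## 1. Introduction

A pairwise Markov random field (MRF) on $p$ discrete variables is determined by its pairwise marginals. Maximum likelihood computes the potentials from these marginals, at the price of evaluating the log-partition function $A(\theta)$. Yang & Ravikumar (2011) studied the estimators obtained by putting a tractable approximation $B$ in place of $A$ and adding an $\ell_1$ penalty. For the tree-reweighted (TRW) approximation and binary variables they found a closed form. Their guarantee requires $\|\nabla B(\theta^*)-\nabla A(\theta^*)\|_\infty$ to be small, and this quantity remains in the error bound however large the sample. They proposed looking for approximations that ask as little as possible of the parameters.

Other work suggests that much must be asked. Convex surrogates are generally inconsistent (Wainwright, 2006), and simple methods fail once correlations become long-ranged (Bento & Montanari, 2009). Inverting the moment map is NP-hard in the worst case (Bresler et al., 2014; Montanari, 2015). The guarantees we know of for learning from pairwise marginals need correlation decay (e.g., Heinemann & Globerson, 2014) or a tractable likelihood, as for ferromagnets (Jerrum & Sinclair, 1993).

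The methods that work at low temperature use more than pairwise marginals. They read whole samples (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017), or moments whose order grows with the interaction strength (Jayakumar et al., 2026). The closest in spirit to our work are the heuristics of Nguyen & Berg (2012) and Decelle & Ricci-Tersenghi (2016). These cluster the samples into *pure states*, within which distant variables are nearly independent, and apply a mean-field inversion to the clusters.

We show that on sparse random graphs a convex variational estimator finds the pure states from pairwise marginals alone. The estimator is the TRW estimator of Yang & Ravikumar with a bounded number of random variables clamped. It is consistent with no condition on the strength or signs of the interactions. In particular it works in glassy phases, where no efficient method is known for computing the marginals from the true parameters. Our guarantee concerns the values of the potentials, and we do not claim exact recovery of the edge set.

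Several ingredients are borrowed. Clamping is a known way to tighten TRW (Weller & Domke, 2016). Conditioning on a few random variables decorrelates the others (Montanari, 2008; Raghavendra & Tan, 2012), and on random graphs it yields Bethe states (Coja-Oghlan & Perkins, 2019). Our limiting argument follows the use of exchangeability and stochastic stability in spin glass theory (Aizenman & Contucci, 1998; Panchenko, 2013).

These tools concern conditional distributions, which pairwise data do not contain. The new step, Theorem 2, shows that pairwise data nevertheless determine them. High-degree vertices act as threshold gates, so that some single variables reveal which state the system is in. They play the role of the anchor words of Arora et al. (2012), except that here their existence is proved rather than assumed.

## 2. Review, Setup and Notation

### 2.1. Markov Random Fields

Let $V=\{1,\dots,p\}$ and let $\mathcal X$ be an alphabet of size $m\ge2$. The model on a graph $G=(V,E)$ is

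$$\mathbb P(x)\propto\exp\Big\{\sum_{s\in V}\theta^*_s(x_s)+\sum_{(s,t)\in E}\theta^*_{st}(x_s,x_t)\Big\}.\tag{1}$$

A vector is *centered* if its entries sum to zero, and a table is centered if all its rows and columns do. Without loss of generality the potentials are centered. We put $\theta^*_{st}=0$ off $E$, and write $\mathsf c$ for the orthogonal projection onto centered tables.

The model is random. Each pair is an edge independently with probability $c/p$, for a fixed $c>0$. The edge tables are i.i.d. from a transposition-invariant law $\nu_E$, and the node vectors are i.i.d. from a law $\nu_V$. We assume no bound on $c$ or on the size of the potentials.

For $m=2$ we take $\mathcal X=\{\pm1\}$ and identify the potentials with real couplings and fields. The *zero-field case* is $m=2$ with $\nu_V=\delta_0$. There the model is invariant under the flip $x\mapsto-x$.

Let $\mu^*=(\mu^*_{st})_{s<t}$ be the pairwise marginal tables. For sets $U,W$, write $\mathbb P_U$ for the law of $X_U$, and $\mathbb P_U^{y}$ for its law given $X_W=y$. We use $H$ for Shannon entropy and $I$ for mutual information.

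### 2.2. Variational Approximations

A family of node and pair distributions $\tau=(\tau_s,\tau_{st})$ is *locally consistent* if each $\tau_{st}$ has marginals $\tau_s$ and $\tau_t$. For a forest $F$, let $\mathsf M_F(\tau)$ be the Markov distribution on $F$ with these node and edge marginals. It is continuous in $\tau$. On the complete graph with $q$ vertices, the TRW entropy (Wainwright et al., 2005) is

$$H_{\rm trw}(\tau)=\sum_sH(\tau_s)-\rho\sum_{s<t}I(\tau_{st}),\qquad \rho=2/q.$$

It is the average of $H(\mathsf M_T(\tau))$ over all spanning trees $T$.

For a table $\vartheta$ and distributions $a,b$ on $\mathcal X$, define

$$\Pi(\vartheta;a,b)=\arg\max\{\langle\vartheta,\pi\rangle+H(\pi):\ \pi\text{ has marginals }a,b\}.$$

The maximizer is unique, is continuous in $(\vartheta,a,b)$, and depends on $\vartheta$ only through $\mathsf c(\vartheta)$. When $a,b$ are positive, it is the unique positive coupling with $\mathsf c(\log\pi)=\mathsf c(\vartheta)$.

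## 3. Graphical Model Estimation

Fix a set $W\subset V$ of $J$ vertices, called *probes*, and put $\rho=2/(p-J)$. A *clamped pseudomarginal* $\tau$ consists of a distribution $\tau_W$ on $\mathcal X^W$ and, for each $y\in\mathcal X^W$, a locally consistent family $\tau^y$ on the complete graph over $V\setminus W$. In the coordinates $\tau_W(y)\tau^y_{st}(x_s,x_t)$ these form a polytope $\mathcal L_W$. Each $\tau\in\mathcal L_W$ assigns, linearly, a table $\mu_{st}(\tau)$ to every pair in $V$. Define

$$\mathcal H(\tau)=H(\tau_W)+\sum_y\tau_W(y)H_{\rm trw}(\tau^y),\qquad B_W(\theta)=\max_{\tau\in\mathcal L_W}\ \langle\theta,\mu(\tau)\rangle+\mathcal H(\tau).\tag{2}$$

Here $\theta$ has one table for each pair, with node potentials absorbed into the tables. Thus $e^{B_W}$ is the sum, over the $m^J$ values of the probes, of the TRW bounds on the clamped partition functions.

Given estimates $\hat\phi$ of the pairwise marginals, the estimator is

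$$\hat\theta\in\arg\min_\theta\ -\langle\theta,\hat\phi\rangle+B_W(\theta)+\lambda\|\theta\|_1.\tag{3}$$

In the zero-field case we minimize over flip-invariant $\theta$. Let $\hat\tau$ attain the maximum in (2) at $\hat\theta$, and let $Y\sim\hat\tau_W$. The estimated potentials are

$$\tilde\theta_{st}=\mathsf c(\hat\theta_{st})/\rho,\qquad s,t\notin W.$$

The graph $G$ is not an input.

## 4. Optimization Methods

### 4.1. Gradient based methods

A gradient of $B_W$ costs $m^J$ TRW computations, so (3) can be solved by composite gradient descent. Our analysis uses only the following properties of the solution. Let $\tau^*\in\mathcal L_W$ be the clamped marginals of $\mathbb P$.

**Proposition 1.** *If $\lambda>0$ and $\|\hat\phi-\mu^*\|_\infty\le\lambda/2$, then (3) has a solution, and every solution satisfies:*

- **(P1)** $\|\mu(\hat\tau)-\mu^*\|_\infty\le2\lambda$;
- **(P2)** $\mathcal H(\hat\tau)\ge\mathcal H(\tau^*)-1$;
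- **(P3)** $\hat\tau^y_{st}=\Pi(\tilde\theta_{st};\hat\tau^y_s,\hat\tau^y_t)$ *for all $y$ and all $s,t\notin W$.*

*In the zero-field case $\hat\tau$ is flip-invariant. A parameter with these properties can be found in time polynomial in $p$, $m^J$ and $1/\lambda$.*

### 4.2. The closed form and its bias

With no probes, exact marginals and $\lambda=0$, the estimator is pseudo-moment matching (Wainwright et al., 2003). On an edge it returns

$$\mathsf c(\log\mu^*_{st})=\theta^*_{st}+\mathsf c(\log\mu^0_{st}),$$

where $\mu^0_{st}$ is the marginal after that edge is deleted. The endpoints of a typical deleted edge behave like two independent uniform vertices. The bias therefore persists whenever two randomly chosen variables remain dependent as $p\to\infty$. This already happens in the low-temperature zero-field ferromagnet (see, e.g., Coja-Oghlan et al., 2026).

## 5. Consistency

**Assumption 1.** Either $m=2$, or $\nu_V$ has full support on the centered vectors.

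Gaussian node potentials of arbitrarily small variance satisfy the second alternative.

**Theorem 1.** *Fix $c,\nu_E,\nu_V$ satisfying Assumption 1, an accuracy $\gamma>0$ and an integer $r\ge2$. There are a finite set $\mathcal J\subset\mathbb N$ and $\lambda_0>0$, independent of $p$, with the following property for all large $p$.*

*Draw $J$ uniformly from $\mathcal J$, and draw $W$ uniformly among sets of size $J$. With probability at least $1-\gamma$ over the model and $W$, the following hold for every $\lambda\in(0,\lambda_0]$ and every $\hat\phi$ with $\|\hat\phi-\mu^*\|_\infty\le\lambda/2$.*

**(a) Potentials.** *We have $\|\tilde\theta_{st}-\theta^*_{st}\|_\infty\le\gamma$ for all but $\gamma p$ edges and all but $\gamma p^2$ non-edges.*

**(b) States.** *There is a coupling of $Y\sim\hat\tau_W$ and $X\sim\mathbb P$ such that*

$$\frac1p\sum_{s\notin W}\mathbb E\,\big\|\hat\tau_s^{Y}-\mathbb P_s^{X_W}\big\|_1\le\gamma.$$

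**(c) Marginals.** *For an $r$-tuple of vertices, let $U$ be the set of vertices within distance $r$ of the tuple. For all but a fraction $\gamma$ of the tuples, $U$ avoids $W$, induces a forest $F$ with $r$ components, and satisfies*

$$\big\|\mathbb E\,\mathsf M_F(\hat\tau^Y)-\mathbb P_U\big\|_1\le\gamma.$$

By Hoeffding's inequality, empirical tables are accurate enough once $n=O(\lambda^{-2}\log p)$. Different tables may come from different samples, so no three variables need ever be observed together.

Theorem 1 rests on the next result. It says that any distribution with nearly correct pairwise marginals can simulate conditioning on $k$ random variables of the true model.

**Theorem 2.** *Under Assumption 1, for every $k\ge1$ and $\gamma>0$ there are $J\ge k$ and $\eta>0$ with the following property for all large $p$. Let $Z\subseteq W$ be uniformly random vertex sets of sizes $k$ and $J$. With probability at least $1-\gamma$, there is a Markov kernel $D$ from $\mathcal X^W$ to $\mathcal X^Z$ such that all but $\gamma p$ vertices $s\notin W$ satisfy the following.*

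*Let $(X'_s,X'_W)$ have any law whose pairwise marginals are entrywise within $\eta$ of $\mu^*$, and which is flip-invariant in the zero-field case. If $Z'\sim D(\cdot\mid X'_W)$, then*

$$\big\|\mathrm{Law}(X'_s,Z')-\mathbb P_{\{s\}\cup Z}\big\|_1\le\gamma.\tag{4}$$

The proofs are in Sections 6–8.

*Discussion.* Part (c) shows that $\mathbb E\prod_i\hat\tau^Y_{s_i}(x_i)$ approximates the joint law of $r$ typical variables, with no use of the graph. For a spin glass, the pair correlations of an instance therefore determine each moment of its overlap distribution asymptotically.

If the graph is known, (c) also gives almost all node potentials. Indeed, averaging $\log\mathbb P(x_s,x_{N(s)})$ uniformly over the neighbors' values and then centering yields $\theta^*_s$. If $\nu_E$ has an atom at zero, $G$ can be read as a known list of candidate edges. Thresholding $\tilde\theta$ then selects the active ones with an arbitrarily small error rate.

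The result has three main limits.

- It is not a sparsistency theorem, since the exceptional non-edges in (a) can outnumber the edges.
- The constants come from compactness and are not explicit. We report no experiments.
- The proof uses vertices of arbitrarily large degree, so it does not cover random regular graphs.

**Summary.** On sparse Erdős–Rényi graphs there is a tractable convex approximation of the partition function whose $\ell_1$-regularized estimator needs no condition on the interactions. Its cost per gradient is a constant multiple of that of TRW. From pairwise marginals of fixed precision it recovers the edge potentials, the pure states and the higher-order marginals.

## 6. Proofs of Lemmas and Propositions

*Proof of Proposition 1.* Fix a spanning tree $T$ of $V\setminus W$. The distribution $\tau_W(y)\mathsf M_T(\tau^y)$ has the largest entropy among those with the given marginals on the sets $\{s,t\}\cup W$, $(s,t)\in T$. The function $\mathcal H$ is the average of these entropies, so it is concave and nonnegative.

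Suppose two pseudomarginals differ by $\delta$ in $\ell_1$ on one such set. A fraction $\rho$ of the trees contain $(s,t)$. By Pinsker's inequality, $\mathcal H$ at the midpoint exceeds the average of its two values by at least $\rho\delta^2/8$. Hence the maximizer $\tau(\theta)$ in (2) is unique. Moreover, $\nabla B_W(\theta)=\mu(\tau(\theta))$ has a Lipschitz constant polynomial in $p$ and $m^J$.

Inserting $\tau^*$ in (2) shows that the objective in (3) is at least $\lambda\|\theta\|_1/2$. It equals $p\log m$ at zero. So minimizers exist and have $\|\hat\theta\|_1\le2p\log m/\lambda$.

Stationarity gives $\mu(\hat\tau)=\hat\phi-\lambda g$ with $g\in\partial\|\hat\theta\|_1$, which implies (P1). It also gives

$$\langle\hat\theta,\mu(\hat\tau)\rangle=\langle\hat\theta,\hat\phi\rangle-\lambda\|\hat\theta\|_1\le\langle\hat\theta,\mu^*\rangle .$$

Since $\hat\tau$ maximizes (2), it follows that $\mathcal H(\hat\tau)\ge\mathcal H(\tau^*)$. With the other tables fixed, $\hat\tau^y_{st}$ maximizes $\langle\hat\theta_{st},\pi\rangle+\rho H(\pi)$ over couplings of $\hat\tau^y_s$ and $\hat\tau^y_t$. This is (P3).

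In the zero-field case, replace $\hat\phi$ by its flip average. This does not move it away from $\mu^*$ or change the objective on invariant $\theta$. An invariant minimizer is then a global one, and uniqueness makes $\hat\tau$ invariant.

Finally, (P1) and (P2) tolerate a stationarity residual of size $\min\{\lambda/2,1/\|\hat\theta\|_1\}$. Composite gradient descent reaches such a residual in polynomially many steps, by the bounds above on the Lipschitz constant and the radius. $\square$

**Lemma 1** (Stability). *For all $M,\gamma>0$ there is $\delta>0$ with the following property. Let $\theta,\vartheta$ be centered tables with $\|\theta\|_2\le M$. Let $a,b,a',b'$ be random distributions on $\mathcal X$, with $a,b\ge1/M$ entrywise. If*

$$\mathbb E\|a-a'\|_1+\mathbb E\|b-b'\|_1+\big\|\mathbb E\,\Pi(\vartheta;a',b')-\mathbb E\,\Pi(\theta;a,b)\big\|_2\le\delta,$$

*then $\|\vartheta-\theta\|_2\le\gamma$.*

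*Proof.* Let $u$ be a centered unit table. Since $\Pi(\cdot\,;a,b)$ is the gradient of a convex function, $t\mapsto\langle u,\Pi(\theta+tu;a,b)\rangle$ is nondecreasing. For positive $a,b$ it is strictly increasing, because distinct centered tables have distinct maximizers. By compactness, its increment over $[0,\gamma]$ is at least some $\kappa(M,\gamma)>0$.

Suppose $\vartheta=\theta+tu$ with $t\ge\gamma$. For small $\delta$, uniform continuity gives

$$\langle u,\mathbb E\,\Pi(\vartheta;a',b')\rangle\ge\langle u,\mathbb E\,\Pi(\theta+\gamma u;a',b')\rangle\ge\langle u,\mathbb E\,\Pi(\theta;a,b)\rangle+\kappa/2.$$

This contradicts the hypothesis once $\delta<\kappa/2$. $\square$

## 8. Proof of Theorem 2

The conclusion is preserved when $J$ grows or $\eta$ shrinks. If the theorem fails, there is therefore a sequence $p_n\to\infty$ along which every fixed $(J,\eta)$ eventually fails. We will find a subsequence and one pair $(J,\eta)$ that eventually works along it.

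### 8.1. The limit

Choose independent uniform vertices: a root $o$, *pins* $z_1,z_2,\dots$, and probes $w_1,w_2,\dots$. List the neighbors $t_1,\dots,t_d$ of $o$ in random order. Record $d$, the potentials at $o$ and on its edges, and the joint law under $\mathbb P$ of all the listed variables. These data are tight. Pass to a subsequence along which they converge in distribution, and call the limiting random law $Q$. The limit is exchangeable in the pins and probes. After forgetting the neighbors and the recorded potentials, it is also exchangeable in the root.

Let $Q^0$ be $Q$ reweighted by $\exp\{-\sum_i\theta^*_{ot_i}(x_o,x_{t_i})\}$. It is the limit of the model with the root's edges deleted. The model on $V\setminus\{o\}$ is independent of those edges. Hence, given $d$ and the recorded potentials, the neighbors behave under $Q^0$ exactly like $d$ further probes. The law of $Q^0$ on pins and probes does not depend on this conditioning.

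Let $\mathcal F=\sigma(X_{z_1},X_{z_2},\dots)$. All statements below hold for almost every $Q$.

**Lemma 2.** *Under $Q$, the variables $X_{w_1},X_{w_2},\dots$ and the vector $(X_o,X_{t_1},\dots,X_{t_d})$ are independent given $\mathcal F$. Under $Q^0$, the $X_{t_i}$ are independent given $\mathcal F$.*

*Proof.* Condition on $d$. Let $A$ be a finite set of labels containing neither $w_j$ nor a pin. Exchangeability and the chain rule give

$$\sum_n\mathbb E\,I(X_{w_j};X_A\mid X_{z_1},\dots,X_{z_n})=\sum_n\mathbb E\,I(X_{z_{n+1}};X_A\mid X_{z_1},\dots,X_{z_n})\le|A|\log m.$$

The summands tend to zero, so $I(X_{w_j};X_A\mid\mathcal F)=0$ by martingale convergence. The same argument applies to the neighbors under $Q^0$. $\square$

### 8.2. Patterns

Let $\xi_j=Q(X_{w_j}\in\cdot\mid\mathcal F)$. This is an $\mathcal F$-measurable distribution on $\mathcal X$. Let $\mathcal S$ be the closure of $\{\xi_j\}$ in $L^1(Q)$, and call its elements *patterns*. For a table $\theta$, write $(e^\theta\xi)(a)=\sum_be^{\theta(a,b)}\xi(b)$. A *message to* $(a,b)$ is a function

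$$f=\log(e^\theta\xi)(a)-\log(e^\theta\xi)(b),\qquad\theta\in\operatorname{supp}\nu_E,\ \xi\in\mathcal S.$$

**Lemma 3.**

1. *Each pattern is a limit of the $\xi_j$ along indices tending to infinity.*
2. *Let $d\ge0$, $h\in\operatorname{supp}\nu_V$, $\theta_i\in\operatorname{supp}\nu_E$ and $\zeta_i\in\mathcal S$. Then $\mathcal S$ contains the pattern*
$$\zeta(a)\propto e^{h(a)}\prod_{i=1}^d(e^{\theta_i}\zeta_i)(a).\tag{5}$$
3. *Every pattern is measurable with respect to the σ-field generated by the messages.*

*Proof.* Fix $n$ and a rational $\epsilon>0$. The conditional law $\xi_j^n$ of $X_{w_j}$ given the first $n$ pins is a point of a finite-dimensional cube. Label $j$ by the cell of an $\epsilon$-grid containing this point, and by whether $\mathbb E_Q\|\xi_j-\xi^n_j\|_1\le\epsilon$. The labels form an exchangeable sequence in a finite set, so every label that occurs does so infinitely often. Since $\xi^n_j\to\xi_j$, infinitely many $\xi_{j'}$ lie within $O(\epsilon)$ of $\xi_j$. This proves part 1.

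By Lemma 2, the $\xi_j$ are the same under $Q$ and $Q^0$. The two measures have bounded mutual densities, so $\mathcal S$ is also the same. Exchangeability and part 1 now show that $\mathcal S$ contains both $\xi_o=Q(X_o\in\cdot\mid\mathcal F)$ and $\zeta_i=Q^0(X_{t_i}\in\cdot\mid\mathcal F)$. By Lemma 2 again, $\xi_o$ is given by (5), with these $\zeta_i$ and the recorded potentials.

Every degree $d$ has positive probability, and the neighbors behave under $Q^0$ like probes. Therefore (5) lies in $\mathcal S$ for almost every choice of potentials whenever its inputs are the patterns of $d$ distinct probes. Continuity and part 1 give part 2.

Finally, $\xi_o$ is a function of messages. By exchangeability so is each $\xi_j$, which proves part 3. $\square$

### 8.3. Binary variables

For $m=2$, identify a pattern with its mean. Messages to $(+1,-1)$ are then $2\operatorname{artanh}(\xi\tanh\theta)$. Call the model *attractive* if the couplings are nonnegative and the fields are all nonnegative or all nonpositive.

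**Lemma 4.** *Let $m=2$ and $\nu_E\ne\delta_0$.*

1. *If the model is attractive, the product of any two patterns is constant.*
2. *In the zero-field case, either $\mathcal S=\{0\}$ or $\mathcal S$ contains a pattern $\sigma$ with values $\pm1$.*

*Proof.* Fix a nonzero $\theta\in\operatorname{supp}\nu_E$, and let $u=(\tanh\theta)^n$. Here $n=1$ in general, and any $n\ge1$ is allowed in the zero-field case. Let $Q^u$ be $Q$ reweighted by $1+uX_{w_1}X_{w_2}$. We first show that

$$Q^u\text{ and }Q\text{ have the same distribution when restricted to the pins and }w_3,w_4,\dots\tag{6}$$

Start with the random model on $p-n+1$ vertices and edge probability $c/p$. Add $n-1$ new vertices in one of two ways. Either leave them isolated, or make them the inner vertices of an $n$-edge path joining two uniform old vertices. Draw the path's couplings from $\nu_E$ conditioned on a neighborhood of $\theta$, and relabel all vertices at random.

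In either construction, the density with respect to the original random model is proportional to the number of ways to undo the addition. (For $n=1$ we discard the vanishing event that the edge is already present.) These are counts of tuples of isolated vertices, or of paths whose inner vertices have degree two. By the usual second moment bound, each count divided by its mean tends to one in $L^1$. So both constructions are within $o(1)$ of the original model in total variation. Summing out the path, and then shrinking the neighborhood of $\theta$, gives (6).

*Part 1.* Griffiths' second inequality states that any two products of spins have nonnegative covariance when all couplings and fields are nonnegative (Kelly & Sherman, 1968). After a global flip if necessary, it shows that

$$\mathbb E_{Q^u}[X_{w_3}X_{w_4}]-\mathbb E_Q[X_{w_3}X_{w_4}]=\frac{u\operatorname{Cov}_Q(\xi_1\xi_2,\xi_3\xi_4)}{1+u\,\mathbb E_Q[\xi_1\xi_2]}\ge0.$$

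By (6) this difference has mean zero, so it vanishes. The same holds for all quadruples of distinct probes. Lemma 3(1) then gives $\operatorname{Var}_Q(\xi\xi')=0$ for all patterns $\xi,\xi'$.

*Part 2.* Let $\Omega_0$ be the event that every $\xi_j$ vanishes, and put

$$\ell=\log\frac{1-Q(\Omega_0)}{Q(\Omega_0)}\in[-\infty,\infty].$$

Passing to $Q^u$ leaves $\xi_3,\xi_4,\dots$ and $\Omega_0$ unchanged. When $\ell$ is finite, it adds $\log(1+uC)$ to $\ell$, where $C=\mathbb E_Q[\xi_1\xi_2\mid\Omega_0^c]$. By (6) the distribution of $\ell$ does not change. Truncating $\ell$ at $\pm M$ and letting $M\to\infty$ gives, by bounded convergence,

$$\mathbb E\big[\log(1+uC);\ |\ell|<\infty\big]=0.$$

The left side is analytic for $|u|<1$, and it vanishes at the points $(\tanh\theta)^n$, which accumulate at zero. Its second Taylor coefficient is therefore zero, so $C=0$ whenever $\ell$ is finite. By exchangeability this holds for every pair of distinct probes. But if $\ell$ is finite, some pattern is nonzero, and Lemma 3(1) supplies distinct $j,j'$ with $\mathbb E_Q[\xi_j\xi_{j'}]>0$. Hence $Q(\Omega_0)\in\{0,1\}$.

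If $Q(\Omega_0)=1$, then $\mathcal S=\{0\}$. Otherwise, repeating one input many times in (5) shows that $g_j=\operatorname{sign}(\theta\xi_j)\in\mathcal S$, where $\operatorname{sign}0=0$. In the same way, $\operatorname{sign}\big(\theta\sum_{j\le n}2^{n-j}g_j\big)\in\mathcal S$. As $n\to\infty$, these converge to a pattern that is $\pm1$ off $\Omega_0$. $\square$

In the zero-field case with $\mathcal S\ne\{0\}$, put $\mathcal S'=\sigma\mathcal S$. In all other cases put $\mathcal S'=\mathcal S$. Parts 2 and 3 of Lemma 3 also hold for $\mathcal S'$, because the zero-field update (5) is odd, and a binary message with $\theta\neq0$ determines its input.

### 8.4. Single variables that reveal the state

Say that an event $A\in\mathcal F$ is *displayed on* a pair of letters if some pattern in $\mathcal S'$ is the point mass at one letter on $A$ and at the other letter off $A$.

**Lemma 5.** *Given finitely many patterns in $\mathcal S'$ and $\epsilon>0$, there is an $\mathcal F$-measurable $T\in\{0,\dots,N\}$ with two properties. Each given pattern is within $\epsilon$ in $L^1$ of a function of $T$. Each event $\{T\ge i\}$, $1\le i\le N$, is displayed.*

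*Proof.* If all patterns in $\mathcal S'$ are constant, take $T=N=0$. This covers $\nu_E=\delta_0$, and the binary case $\mathcal S=\{0\}$. In the other binary cases $\mathcal S'$ contains a nonzero constant, obtained from (5) with $d=0$ or as $\sigma^2$. By Lemma 4(1), the choice $T=0$ therefore also covers attractive models. We exclude all these cases from now on.

*Thresholds.* Let $F$ be a finite sum of messages to $(a,b)$, and suppose $Q(F=v)=0$. We claim that $\{F>v\}$ is displayed on $\{a,b\}$.

Repeat each input $n$ times in (5). If $\nu_V$ has full support, take $h(a)=-nv$, $h(b)=0$ and $h=-n^2$ elsewhere, up to centering. Letting $n\to\infty$ proves the claim.

In the remaining binary cases there are constant messages of both signs. This is immediate if the fields take both signs. If some coupling is negative, repeating a nonzero constant input through it produces a constant pattern of the opposite sign. We can thus append constant messages whose total is $-nv+O(1)$, and again let $n\to\infty$.

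*A common pair of letters.* Call $\{a,b\}$ and $\{a',b'\}$ *linked* if some $\theta\in\operatorname{supp}\nu_E$ has

$$\theta(a',a)-\theta(b',a)\ne\theta(a',b)-\theta(b',b).$$

This relation is symmetric, by transposition invariance. If $A$ is displayed on a pair, the resulting message to a linked pair is an affine function of $1_A$ with nonzero slope. Thresholding it displays $A$ on the linked pair.

Call a pair *active* if it is linked to some pair. An active pair is linked to all pairs separated by a certain nonconstant function on $\mathcal X$. Two nonconstant functions $g,g'$ always separate a common pair. To see this, take $g(a)\ne g(b)$. If $g'(a)=g'(b)$, choose a letter where $g'$ has a different value, and pair it with whichever of $a,b$ differs from it under $g$.

So any two active pairs have a common link, and an event displayed on one active pair is displayed on all of them. A pair that receives a nonconstant message is active. The events $\{f>v\}$, for nonconstant messages $f$ and levels $v$ with $Q(f=v)=0$, are therefore all displayed on one fixed active pair.

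*Construction of $T$.* By Lemma 3(3), finitely many of these events $A_1,\dots,A_n$ determine the given patterns within $\epsilon$. Replace some of them by their complements so that each is signaled by the same letter. Put $T=\sum_i2^{i-1}1_{A_i}$ and $N=2^n-1$. Send the corresponding patterns through one table to a linked pair, with multiplicities $2^{i-1}$. The sum of the messages is an affine function of $T$ with nonzero slope. Thresholding it displays every event $\{T\ge i\}$. $\square$

### 8.5. The kernel

Take $Z=\{w_1,\dots,w_k\}$ and $\epsilon<\gamma/2$. First suppose that we are not in the case $\mathcal S'=\sigma\mathcal S$. By Lemma 5, there are a variable $T$ with displayed level sets and a kernel $K$ with rational entries such that

$$\mathbb E_Q\big\|\xi_1\otimes\dots\otimes\xi_k-K(\cdot\mid T)\big\|_1\le\epsilon.$$

Let $s=w_j$ with $j>k$. By Lemma 2, replacing $X_Z$ by a draw from $K(\cdot\mid T)$ changes its joint law with $X_s$ by at most $\epsilon$.

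Fix $\delta>0$. By Lemma 3(1), there are distinct probes $v_1,\dots,v_N$ and letters $a_i$ such that $R_i=1\{X_{v_i}=a_i\}$ differs from $1\{T\ge i\}$ with probability at most $\delta$. Put $R_0=1$ and $R_{N+1}=0$, and define

$$\hat T=\sum_{i=1}^NR_i,\qquad D=K(\cdot\mid\hat T).$$

Let $W=\{w_1,\dots,w_J\}$ contain $Z$ and the $v_i$, and let $s=w_j$ with $j>J$. Let $\tau$ be any law on $\mathcal X^{\{s\}\cup W}$ whose pairwise marginals are within $\delta$ of those of $Q$. Implied constants below depend only on $N$ and $m$.

Each event $\{R_i<R_{i+1}\}$ involves two variables and has $Q$-probability at most $2\delta$. So the sequence $(R_i)$ is nonincreasing with $\tau$-probability $1-O(\delta)$. On that event, $1\{\hat T=i\}=R_i-R_{i+1}$. Therefore

$$\tau(X_s=a,\hat T=i)=\mathbb E_\tau\big[1\{X_s=a\}(R_i-R_{i+1})\big]+O(\delta)=Q(X_s=a,T=i)+O(\delta),$$

since the middle expectation involves only pairwise marginals. For small $\delta$, the distance in (4) is thus at most $2\epsilon<\gamma$, for all such $s$ and $\tau$.

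When $\mathcal S'=\sigma\mathcal S$, apply this construction to the variables $\sigma X_v$. Replace $\sigma$ by a further probe $X_*$ that agrees with it with probability at least $1-\delta$. The pairwise marginals of the variables $X_*X_v$ are linear functions of the original pairwise marginals, so the calculation is unchanged. Let $D$ multiply the output of $K$ by $X_*$.

Under a flip-invariant $\tau$, the sign $X_*$ is uniform and independent of all the $X_*X_v$. Under $Q$, the same holds for $\sigma$ and the $\sigma X_v$, because patterns are odd under the flip. The two laws in (4) are thus the flip averages of two laws within $2\epsilon$ of each other.

### 8.6. Return to finite $p$

Say that $D$ *passes* at $s$ if the distance in (4), maximized over the admissible laws, is less than $\gamma$. This maximum is upper semicontinuous in the true marginal on $\{s\}\cup W$. Passing is therefore an open condition.

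The kernels constructed above form a countable family. We can thus fix a finite subfamily $\mathcal D$, an integer $J$ and $\eta>0$ such that, with probability greater than $1-\gamma/3$, some $D\in\mathcal D$ passes at every $w_j$ with $j>J$.

Choose $n$ with $|\mathcal D|(1-\gamma)^n<\gamma/3$. By the portmanteau theorem, for large $p$ in the subsequence some $D\in\mathcal D$ passes at $w_{J+1},\dots,w_{J+n}$ with probability greater than $1-\gamma/3$. Given the model and $W$, a kernel that fails at more than $\gamma p$ vertices passes these $n$ independent tests with probability at most $(1-\gamma)^n$. Coincidences among the sampled vertices have probability $o(1)$. A union bound completes the proof. $\square$

## 9. Proof of Consistency

Fix a large integer $L$ and put $J_0=1$. For $i=1,\dots,L$, apply Theorem 2 with $k=J_{i-1}$ and accuracy $1/L$. This gives $J_i\ge J_{i-1}+L$ and $\eta_i\le1/L$. Set

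$$\mathcal J=\{J_1,\dots,J_L\},\qquad\lambda_0=\tfrac12\min_i\eta_i.$$

Order $V$ uniformly at random as $w_1,w_2,\dots$, and draw $i$ uniformly. Let $W$ and $Z$ be the first $J=J_i$ and $J_{i-1}$ vertices.

We write $o(1)$ for bounds that tend to zero in probability as $p\to\infty$ and then $L\to\infty$. These bounds are uniform in $\lambda$ and $\hat\phi$, because we use only the conclusions of Proposition 1. Write $\operatorname{av}$ for an average over vertices, or distinct pairs, outside $W$.

*Part (b).* The sequence $h(j)=\mathbb E\,H(X_{w_{j+1}}\mid X_{w_1},\dots,X_{w_j})$ is nonincreasing and lies in $[0,\log m]$. The averages over $i$ of $h(J_{i-1})-h(J_i)$ and of $h(J_i)-h(J_i+1)$ are therefore at most $(\log m)/L$. Hence

$$\operatorname{av}_sI(X_s;X_W\mid X_Z)=o(1),\qquad\operatorname{av}_{s,t}I(X_s;X_t\mid X_W)=o(1).\tag{7}$$

Given $Y$, draw $X'_s\sim\hat\tau^Y_s$. From the definition of $\mathcal H$,

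$$\mathcal H(\hat\tau)\le J\log m+\sum_{s\notin W}H(X'_s\mid Y),$$

$$\mathcal H(\tau^*)\ge\sum_{s\notin W}H(X_s\mid X_W)-p\operatorname{av}_{s,t}I(X_s;X_t\mid X_W).$$

Together with (P2) and (7), these give

$$\operatorname{av}_sH(X'_s\mid Y)\ge\operatorname{av}_sH(X_s\mid X_Z)-o(1).\tag{8}$$

Let $D$ be the kernel of Theorem 2, which exists with probability at least $1-1/L$. Draw $Z'\sim D(\cdot\mid Y)$ and put $\bar\tau^z_s=\mathbb E[\hat\tau^Y_s\mid Z'=z]$. By (P1), the laws of $(X'_s,Z')$ and $(X_s,X_Z)$ are within $1/L$ for all but $p/L$ vertices $s$. For those vertices,

$$\mathbb E\,\big\|\bar\tau_s^{Z'}-\mathbb P(X_s\in\cdot\mid X_Z=Z')\big\|_1\le2/L.\tag{9}$$

Entropy is uniformly continuous on the simplex over $\mathcal X$. It follows that $\operatorname{av}_sH(X'_s\mid Z')=\operatorname{av}_sH(X_s\mid X_Z)+o(1)$. Combining this with (8),

$$\operatorname{av}_s\mathbb E\,\mathrm{KL}\big(\hat\tau_s^Y\,\|\,\bar\tau_s^{Z'}\big)=\operatorname{av}_s\big[H(X'_s\mid Z')-H(X'_s\mid Y)\big]=o(1).\tag{10}$$

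Couple $(Y,Z')$ with $X\sim\mathbb P$ so that $Z'=X_Z$ with probability at least $1-1/L$. Apply Pinsker's inequality to (10) and to the first part of (7), and add (9). This yields

$$\operatorname{av}_s\mathbb E\,\big\|\hat\tau^Y_s-\mathbb P_s^{X_W}\big\|_1=o(1),\tag{11}$$

which proves (b).

*The conditional model is locally a tree model.* This step is a form of the Bethe state decomposition of Coja-Oghlan & Perkins (2019). Choose $r$ uniform roots. Explore their neighborhoods by revealing every pair that has an endpoint at distance less than $r$ from a root. Let $F$ be the edges found, and let $U$ consist of the roots and the vertices reached.

With probability $1-o(1)$, the set $U$ avoids $W$, and $F$ is the induced graph on $U$ and is a forest with $r$ components. The size of $U$, the degrees of its vertices and the potentials touching it are tight. In particular, the entries of $\mathbb P_s^y$ for $s\in U$ are at least $1/M$ for a tight $M$, uniformly in $y$.

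Let $\mathbb P^0$ be the model with $F$ deleted. Under it, the vertices at distance less than $r$ are isolated. On the other vertices it is an unrevealed copy of the random model, so the $b$ boundary vertices behave like $b$ further probes. Let $h^0$ be the analogue of $h$ for this copy.

Consider the relative entropy between the boundary's law given $X_W$ and the product of its marginals. Its expectation is

$$\sum_{j<b}\big[h^0(J)-h^0(J+j)\big]\le b\,\big[h^0(J)-h^0(J+b)\big].$$

The elements of $\mathcal J$ are at least $L$ apart. For $b\le L$, the average of this bound over $J$ is thus at most $b(\log m)/L$. So under $\mathbb P^0$, the law of $X_U$ given $X_W$ is within $o(1)$ of a product distribution on average.

Now $\mathbb P$ is $\mathbb P^0$ reweighted by $\exp\sum_{F}\theta^*_{st}$, and this density and its inverse have tight bounds. Hence $\mathbb P_U^{X_W}$ is, on average, within $o(1)$ of an MRF on $F$ with the true edge potentials. Any such MRF $q$ is a fixed point of the continuous map

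$$\Gamma(q)=\mathsf M_F\big((q_s)_{s\in U},\ (\Pi(\theta^*_{st};q_s,q_t))_{(s,t)\in F}\big).$$

Consequently,

$$\mathbb E\,\big\|\mathbb P_U^{X_W}-\Gamma(\mathbb P_U^{X_W})\big\|_1=o(1).\tag{12}$$

*Part (a).* By (11) and Markov's inequality, $\mathbb E\|\hat\tau^Y_s-\mathbb P^{X_W}_s\|_1=o(1)$ outside a set of $o(p)$ vertices. The sizes of the radius-$r$ balls have bounded second moment. By Cauchy–Schwarz, $U$ therefore avoids this set for all but an $o(1)$ fraction of root tuples.

Let $(s,t)$ be an edge of $F$, or a pair of distinct roots, for which $\theta^*_{st}=0$. From (12), and from (P1) and (P3),

$$\mathbb E\,\Pi\big(\theta^*_{st};\mathbb P_s^{X_W},\mathbb P_t^{X_W}\big)=\mu^*_{st}+o(1)=\mathbb E\,\Pi\big(\tilde\theta_{st};\hat\tau^Y_s,\hat\tau^Y_t\big)+o(1).$$

Lemma 1 gives $\tilde\theta_{st}=\theta^*_{st}+o(1)$. Applied to pairs of roots, this covers all but $o(p^2)$ non-edges. Applied to the edges at a root, it shows that only $o(p)$ vertices touch an inaccurate edge. The degrees have bounded second moment, so only $o(p)$ edges are inaccurate.

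*Part (c).* We have shown that $\tilde\theta_{st}=\theta^*_{st}+o(1)$ on all of $F$. By (P3), the coupling in (11) and continuity,

$$\mathbb E\,\big\|\mathsf M_F(\hat\tau^Y)-\Gamma(\mathbb P_U^{X_W})\big\|_1=o(1).$$

Together with (12) and $\mathbb P_U=\mathbb E\,\mathbb P_U^{X_W}$, this proves (c). Taking $L$ large enough completes the proof of Theorem 1. $\square$
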